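# Complexity of Finding a Secure Equilibrium in Multi-Player Games

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study turn-based games with $n$ players on a finite graph. Such a game with parity objectives always has a secure equilibrium (SE), and we ask how hard it is to find one when no payoff profile is prescribed. We show that finding the outcome of an SE for $n$ players reduces in polynomial time to the same task for two players, with no additional states or colors. It follows that the problem is Turing equivalent to SAT, and that with $d$ colors an SE can be constructed in time $2^{O(d)}$ times a polynomial in the size of the game. The dependence on $d$ is optimal under the exponential time hypothesis. In particular, three colors allow a polynomial-time construction, although testing a prescribed payoff profile is then already co-NP-hard. For Streett or Rabin objectives, finding an SE is PSPACE-hard even with two players.

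**key words:** multi-player game, secure equilibrium, parity objective, search problem

## 1. Introduction

Games on graphs describe components that interact forever while pursuing their own goals. In reactive synthesis [1], the components are players, their specifications are objectives, and an implementation is a profile of strategies. The profile should be stable, so that no component has a reason to abandon it.

A Nash equilibrium (NE) only rules out deviations that benefit the deviator. A *secure equilibrium* (SE) also rules out deviations that cost the deviator nothing, help nobody, and hurt somebody. Chatterjee et al. [2] introduced SE and showed how to compute one for two players. Bruyère et al. [3] treated two-player weighted games. De Pril et al. [4] proved that an SE exists for any number of players with Borel objectives. Mizuno et al. [5] characterized the set $SE_v$ of states having an SE with a prescribed payoff profile $v$. They placed membership in $SE_v$ in co-NP, NP and PSPACE for Büchi, co-Büchi and parity objectives, respectively. Recent work on winning SE [6] and strong SE [7] also prescribes the payoffs.

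By [4], every state belongs to at least one of the $2^n$ sets $SE_v$. How hard is it to find such a $v$, together with an equilibrium? Trying every $v$ takes polynomial space, and we know of no better published bound for parity objectives with $n\ge 3$. The known tools meet obstacles even when colors are few. A single test of $v$ is co-NP-hard with three colors, and the special equilibria built in [4] are NP-hard to find for Büchi objectives (Proposition 3). One could instead refine each player's preference to a lexicographic order and compute an NE. However, lexicographic parity games are PSPACE-hard, and the fixed-parameter algorithm of [8] takes the number of objectives as a parameter.

In this paper, we show that for parity objectives the search is no harder for $n$ players than for two (Theorem 2). Table 1 lists the resulting bounds. Our algorithm prunes transitions and then selects a play with a minimal set of winners. This outline follows the existence proof for continuous payoffs in [4], and Ummels [9] used similar pruning for subgame-perfect equilibria. The new ingredient is a separate positional threat kept for each potential deviator. With these threats fixed, each zero-sum game that we solve involves only two objectives.

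**Table 1** The complexity of finding an SE. The upper bounds allow $n$ to be part of the input. The lower bounds hold for $n=2$.

| | Büchi, co-Büchi, parity with fixed $d\ge2$ | Parity | Streett, Rabin, Muller |
|---|---|---|---|
| Upper bound | polynomial time (Th. 4) | $\mathrm{FP}^{\mathrm{NP}}$ (Th. 3) | polynomial space (Th. 5) |
| Lower bound | P-hard (Th. 6) | NP-hard (Th. 7) | PSPACE-hard (Th. 8) |

## 2. Definitions

We write $[i,j]$ for $\{i,i+1,\ldots,j\}$, and $\mathit{inf}(\rho)$ for the set of elements that occur infinitely often in a sequence $\rho$. The set of players is $I=[1,n]$, and $-i$ denotes the coalition $I\setminus\{i\}$.

### 2.1 Game Arena

**Definition 1.** A *game arena* $\mathcal A=(S,(S_i)_{i\in I},E)$ consists of a finite set $S$ of states, a partition of $S$ into possibly empty sets $S_i$, and a transition relation $E\subseteq S\times S$. Player $i$ moves at the states of $S_i$. We require $E$ to be *total*, meaning that every state has a successor.

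For $F\subseteq E$, an *$F$-play* is an infinite path using only transitions in $F$. A *play* is an $E$-play. A *lasso* is a play $hc^\omega$ given by finite sequences $h,c$ with $|hc|\le 2|S|^2$. For every play there is a lasso that uses only transitions of that play and has the same first state and the same set $\mathit{inf}$.

A set $C\subseteq S$ is *$F$-closed* if no transition in $F$ leaves it. We write $\Diamond C$ for the set of plays that visit $C$.

### 2.2 Winning Objectives

An *objective* is a set $\varphi\subseteq S^\omega$, and $\neg\varphi$ is its complement. We use the following classes.

- A *parity objective* is given by a coloring $p:S\to\mathbb N$ and requires $\min p(\mathit{inf}(\rho))$ to be even.
- *Büchi* and *co-Büchi objectives* are the parity objectives with colors in $[0,1]$ and $[1,2]$, respectively.
- A *Streett objective* is given by pairs $(B,B')$ of sets of states. For each pair, if $\mathit{inf}(\rho)$ meets $B$, then it must meet $B'$.
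- A *Rabin objective* is the complement of a Streett objective.
- A *Muller objective* is given by a Boolean formula over $S$ that $\mathit{inf}(\rho)$ must satisfy.

None of these objectives depends on a finite prefix of the play. A single Streett pair is a parity objective with colors in $[0,2]$. Parity objectives are closed under complement. An intersection of parity objectives is a Streett objective, and a union is a Rabin objective, both of polynomial size.

A *game* is a pair $\mathcal G=(\mathcal A,(\varphi_i)_{i\in I})$, and $|\mathcal G|$ is the length of its description. For parity objectives, $D$ denotes an interval of $\mathbb N$ containing the colors of all players, and $d=|D|\ge2$.

### 2.3 Strategies

A *strategy* of player $i$ maps each finite path ending in $S_i$ to a successor of its last state. It is *positional* if it depends only on that state. It has *memory $m$* if it depends only on that state and on the state of an $m$-state automaton that reads the transitions taken. A *profile* of $P\subseteq I$ consists of one strategy for each member of $P$. A profile of $I$ and a starting state determine a play, called the *outcome*.

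The *winning region* $\langle\!\langle P\rangle\!\rangle(\varphi)$ consists of the states from which some profile of $P$ forces the play into $\varphi$. For our objectives, such a profile also keeps the play inside the region.

**Proposition 1.** The following facts are known.

(a) For a Muller objective $\varphi$, the regions $\langle\!\langle P\rangle\!\rangle(\varphi)$ and $\langle\!\langle I\setminus P\rangle\!\rangle(\neg\varphi)$ partition $S$ [10].

(b) For a Rabin objective $\varphi$, a single positional profile of $P$ forces $\varphi$ from all of $\langle\!\langle P\rangle\!\rangle(\varphi)$. Membership in this region is NP-complete [11], [12].

(c) In polynomial time, one can decide whether a graph has a play from a given state that satisfies a given Streett objective, and if so find such a lasso [13].

### 2.4 Secure Equilibria

Let $W(\rho)=\{i\in I\mid\rho\in\varphi_i\}$ be the set of winners of a play $\rho$. Its characteristic vector is the *payoff profile* of $\rho$. Player $i$ *prefers* $\rho'$ to $\rho$ if

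1. $i\in W(\rho')\setminus W(\rho)$, or
2. $W(\rho')\subsetneq W(\rho)$ and $i$ belongs to both sets or to neither.

**Definition 2.** A profile of $I$ with outcome $\rho$ from $s$ is a *secure equilibrium* at $s$ if no player, by changing only her own strategy, obtains an outcome that she prefers to $\rho$.

This is the notion used in [4], [5]. We write $SE_v$ for the set of states having an SE with payoff profile $v$.

**Proposition 2** ([2]). Consider a two-player game with Muller objectives. If $s\in\langle\!\langle 1\rangle\!\rangle(\varphi_1\cap\neg\varphi_2)$, then every SE at $s$ has payoff profile $(1,0)$. Otherwise, none has.

*Proof.* In the first case, player 1 can force $(1,0)$, which she prefers to every other payoff profile. In the second case, player 2 can avoid $(1,0)$ by Proposition 1(a), and she prefers every other payoff profile to it. ∎

## 3. Construction of SE in Multi-Player Games

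We study the following problem.

**Definition 3.** The *SE search problem* is defined as follows.

**Instance** A game $\mathcal G$ and a state $s_0$.

**Output** A lasso that is the outcome of an SE at $s_0$.

A solution gives a vector $v$ with $s_0\in SE_v$. Our lower bounds hold even if only such a $v$ is required.

In this section, all objectives are parity objectives with colors in $D$. Let $Z_i=\langle\!\langle -i\rangle\!\rangle(\neg\varphi_i)$. The algorithm maintains the following structure.

**Definition 4.** Let $\mathcal C$ consist of sets $C_i\subseteq S$ for $i\in I$, a relation $F\subseteq E$, and total relations $F_k\subseteq F$ for $k\in[0,n]$. Put $C_0=S$, $\varphi_0=S^\omega$, and
$$\alpha_k=\varphi_k\cap\Diamond C_k\qquad(k\in[0,n]).$$
A play is *honest* if it is an $F$-play and satisfies $\varphi_i$ for every $i$ such that it visits $C_i$. We call $\mathcal C$ a *commitment system* if the following hold for all $i\in I$ and $k\in[0,n]$.

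- (C1) $C_i$ is $F$-closed.
- (C2) If $(s,t)\in E\setminus F$ and $s\in S_i$, then $s\in C_i$ and $t\in Z_i$.
- (C3) If $(s,t)\in F\setminus F_k$ and $s\in S_i$, then $s\in C_i$ and $i\ne k$.
- (C4) Every $F_k$-play in $\alpha_k$ is honest.

Intuitively, player $i$ is promised a win once the play enters $C_i$. In return she stays within $F$, and by (C2) she can be made to lose if she does not. For $k\in I$, the relation $F_k$ is a threat against $k$. It places no further restriction on her moves, but in $C_k$ it lets her win only if all promises are kept. The relation $F_0$ keeps all promises unconditionally.

We use two consequences of the definition repeatedly. First, by (C1), removing a finite prefix from an $F$-play changes neither its membership in $\Diamond C_i$ nor its honesty. Second, (C2) and (C3) give:

$$\text{every transition of $E$ from a state in } S_i\setminus C_i \text{ belongs to every } F_k. \tag{1}$$

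Fix a player $i$ and put $\beta_i=\varphi_i\cup\Diamond C_i$. For $U\subseteq S$ and $k\in[0,n]\setminus\{i\}$, the *duel* $\mathcal D_i(U,k)$ is a two-player game with states $U$ and transitions $F_k\cap(U\times U)$. Its first player is the coalition $-i$, with objective $\alpha_k$. Its second player is $i$, with objective $\beta_i$. Let $X_i(U,k)$ be the region of the duel from which the coalition can force $\alpha_k\cap\neg\beta_i$.

By (C1), both objectives of a duel are parity objectives with colors in $D$. For $\alpha_k$, take the coloring of $\varphi_k$ (a constant even color if $k=0$) and recolor the states outside $C_k$ with an odd color. For $\beta_i$, take the coloring of $\varphi_i$ and recolor $C_i$ with an even color.

The *attractor* of $X\subseteq U$ is the least set $Y$ with $X\subseteq Y\subseteq U$ that contains

- each state of $U\setminus S_i$ that has an $F$-successor in $Y$, and
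- each state of $U\cap S_i$ all of whose $F$-successors in $U$ lie in $Y$.

The *core* of $i$ is computed as follows. Start with $U=S$. As long as $X_i(U,k)\neq\emptyset$ for some $k\in[0,n]\setminus\{i\}$, take the least such $k$ and remove the attractor of $X_i(U,k)$ from $U$. The core is the final set $U$.

The following algorithm solves the SE search problem.

1. Set $C_i=\emptyset$ for all $i\in I$, and $F=F_0=\cdots=F_n=E$.
2. While the core $U$ of some player $i$ differs from $C_i$, do the following. Put $N=U\setminus C_i$. For each $k\in[0,n]\setminus\{i\}$, find a positional strategy $\tau_k$ of $i$ that forces $\neg\alpha_k\cup\beta_i$ from every state of $\mathcal D_i(U,k)$. Then update $\mathcal C$:
   - (i) Replace $C_i$ by $U$, and delete from $F$ all transitions from $N\cap S_i$ to $S\setminus U$.
   - (ii) For each $k\ne i$ and $s\in N\cap S_i$, make $(s,\tau_k(s))$ the only transition of $F_k$ from $s$.
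   - (iii) For each $s\in N$, replace the transitions of $F_i$ from $s$ by those from $s$ that lie in both the old $F_0$ and the new $F$.
3. Set $L=\emptyset$. For $i=1,\ldots,n$ in turn, add $i$ to $L$ if some honest play from $s_0$ is lost by all players in $L\cup\{i\}$. Output an honest lasso from $s_0$ that is lost by all players in $L$.

The duels stay small because of (C4). On $F_k$-plays, the single objective $\alpha_k$ guarantees honesty, which is a conjunction of up to $n$ objectives. The first lemma uses this to defeat player $i$ honestly from every state outside her core.

**Lemma 1.** Let $\mathcal C$ be a commitment system and let $i\in I$. Every duel used in computing the core $U$ of $i$ has a total transition relation. Moreover:

(a) $C_i\subseteq U$. Each state of $U\setminus S_i$ has all its $F$-successors in $U$, and each state of $U\cap S_i$ has at least one.

(b) The strategies $\tau_k$ required in Step 2 exist.

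(c) From each state of $S\setminus U$, the coalition $-i$ can force, in the original arena $\mathcal A$, an honest play that $i$ loses. In particular, $S\setminus U\subseteq Z_i$.

*Proof.* Let $S=U_0\supsetneq U_1\supsetneq\cdots\supsetneq U_m=U$ be the successive sets. Thus $Y_r=U_{r-1}\setminus U_r$ is the attractor of some region $X_r=X_i(U_{r-1},k_r)$.

We show by induction that each $U_r$ satisfies (a). This is clear for $U_0$. Suppose that $U_r$ satisfies (a). Then every state $s\in U_r$ has an $F_k$-successor in $U_r$, for each $k$. This follows from (a) if $s\notin S_i$, from (C1) if $s\in C_i$, and from (a) and (1) if $s\in S_i\setminus C_i$. Hence the duels on $U_r$ have total transition relations.

If $r<m$, then $X_{r+1}$ is disjoint from $C_i$, because all plays from $C_i$ satisfy $\beta_i$. Every state of $Y_{r+1}$ has an $F$-path to $X_{r+1}$, so $Y_{r+1}$ is also disjoint from $C_i$ by (C1). The two conditions on successors hold for $U_{r+1}$ by the definition of the attractor. This proves (a).

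At termination, $X_i(U,k)=\emptyset$ for all $k\ne i$. Since $\neg\alpha_k\cup\beta_i$ is a Rabin objective, (b) follows from Proposition 1(a) and (b).

For (c), the coalition plays as follows. In $Y_r\setminus X_r$, it takes an $F$-transition to a state that was added to the attractor earlier. When the play enters or starts in $X_r$, it starts a strategy that forces $\alpha_{k_r}\cap\neg\beta_i$ in $\mathcal D_i(U_{r-1},k_r)$.

By (1), every move of $i$ from $Y_r$ belongs to $F_{k_r}\subseteq F$. Such a move may leave $U_{r-1}$, in which case it enters some $Y_{r'}$ with $r'<r$. Any other move of $i$ from $Y_r\setminus X_r$ leads to a state added to the attractor earlier. Any other move of $i$ from $X_r$ is a move of the duel and stays in $X_r$.

The resulting play is therefore an $F$-play that stays outside $U$, and the index $r$ never increases along it. Once $r$ is constant, the play reaches $X_r$ and stays there. Hence it has a suffix that is an $F_{k_r}$-play in $\alpha_{k_r}\cap\neg\beta_i$. This suffix violates $\varphi_i$ and is honest by (C4). The same then holds for the whole play. ∎

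**Lemma 2.** An iteration of Step 2 turns a commitment system $\mathcal C$ into a commitment system $\mathcal C'$.

*Proof.* We mark the updated objects with primes. Transitions are deleted from $F$ only at states of $N\cap S_i$. At such a state, each $\tau_k$ selects an $F$-successor in $U$. The relation $F'_i$ consists there of all transitions into $U$ by (1), and one exists by Lemma 1(a). Thus each $F'_k$ is total and contained in $F'$.

(C1) The set $U$ is $F'$-closed by Lemma 1(a), the closure of $C_i$, and update (i). The other sets remain closed because $F'\subseteq F$.

(C2) Each newly deleted transition leads from $C'_i\cap S_i$ to $S\setminus U$, which lies in $Z_i$ by Lemma 1(c). For previously deleted transitions, it suffices that no $C_j$ shrinks.

(C3) Let $(s,t)\in F'\setminus F'_k$. Suppose first that $k\ne i$. Then either $s\in N\cap S_i\subseteq C'_i$, or $(s,t)\in F\setminus F_k$ and the old (C3) applies. Suppose next that $k=i$. If $s\notin N$, then $(s,t)\in F\setminus F_i$ and the old (C3) applies again. If $s\in N$, then $(s,t)\in F\setminus F_0$, so the owner $j$ of $s$ satisfies $s\in C_j$. Since $s\notin C_i$, we have $j\ne i$.

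(C4) Let $\rho$ be an $F'_k$-play in $\alpha'_k$. Both $C_i$ and $U$ are $F'$-closed. After removing a prefix, we may therefore assume that $\rho$ lies entirely in one of $C_i$, $N$ and $S\setminus U$. It suffices to show that $\rho$ is honest for $\mathcal C$, and that $\rho\in\varphi_i$ if $\rho$ lies in $N$.

Let $k\ne i$. Then $F'_k\subseteq F_k$ and $\alpha'_k=\alpha_k$, so $\rho$ is honest for $\mathcal C$. If $\rho$ lies in $N$, it is a play of $\mathcal D_i(U,k)$ consistent with $\tau_k$, and hence $\rho\in\beta_i$. As it avoids $C_i$, it satisfies $\varphi_i$.

Let $k=i$. Then $\rho\in\varphi_i$ and $\rho$ lies in $U$. If it lies in $C_i$, it is an $F_i$-play in $\alpha_i$. If it lies in $N$, it is an $F_0$-play. In both cases it is honest for $\mathcal C$ by the old (C4). ∎

**Theorem 1.** For an $n$-player game with parity objectives, the algorithm outputs the outcome of an SE at $s_0$. It solves $O(n^3|S|^2)$ duels and otherwise takes polynomial time.

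*Proof.* After Step 1 all plays are honest, so Step 1 gives a commitment system. By Lemma 2, Step 2 maintains one. Each iteration increases $\sum_{i\in I}|C_i|$ by Lemma 1(a), so there are at most $n|S|$ iterations. Each test of the loop condition computes at most $n$ cores, and each core needs at most $n(|S|+1)$ duels.

Consider the final system. An honest play from $s_0$ exists, since every $F_0$-play is honest. On $F$-plays, $\varphi_i\cup\neg\Diamond C_i$ is a parity objective, obtained by giving the states outside $C_i$ an even color. Each test in Step 3 thus asks for an $F$-play satisfying a Streett objective. Step 3 takes polynomial time by Proposition 1(c).

Let $\rho$ be the output. We claim that

$$\text{no honest play $\rho'$ from $s_0$ satisfies } W(\rho')\subsetneq W(\rho). \tag{2}$$

Otherwise, take $j\in W(\rho)\setminus W(\rho')$. All players in the final set $L$ lose $\rho'$, and so does $j$. Then Step 3 would have added $j$ to $L$, contradicting $j\in W(\rho)$.

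Define a profile in which the players follow $\rho$ until the first deviation. Suppose that this deviation is a move of player $i$ from $s$ to $t$. We specify how $-i$ retaliates, and show that $i$ does not prefer any resulting play $\rho'$ to $\rho$. Recall that the core of $i$ now equals $C_i$.

First let $i\notin W(\rho)$. Since $\rho$ is honest, $s\notin C_i$. The coalition uses the profile of Lemma 1(c) from $s$, which covers every move of $i$ at $s$. Then $\rho'$ is honest and $i$ loses it. By (2), she does not prefer it.

Next let $i\in W(\rho)$. Inside $Z_i$, the coalition uses a positional profile that forces $\neg\varphi_i$. Outside $Z_i$, it takes a fixed $F_i$-transition at each of its states. If $\rho'$ visits $Z_i$ from $t$ on, then $i$ loses $\rho'$ and does not prefer it.

Otherwise, all moves of $i$ from $s$ on belong to $F$ by (C2), and hence to $F_i$ by (C3). The suffix starting at $t$ is then an $F_i$-play. It lies in $S\setminus Z_i$, which is contained in $C_i$ by Lemma 1(c). Thus either $i$ loses $\rho'$, or this suffix is in $\alpha_i$ and $\rho'$ is honest by (C4). In the latter case, (2) shows that she does not prefer $\rho'$.

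The profile is therefore an SE with outcome $\rho$. ∎

**Example 1.** Consider a two-player Büchi game with three sinks $z_{11},z_{10},z_{00}$, each indexed by its payoff profile. At $s_0$, player 1 chooses between $z_{11}$ and $s_1$. At $s_1$, player 2 chooses between $z_{10}$ and $z_{00}$. Among all NE outcomes from $s_0$, the play $s_0s_1z_{10}^\omega$ has the fewest winners. It is not an SE outcome, because player 2 prefers $z_{00}$. So minimizing the winners over NE outcomes does not suffice.

The algorithm finds that the core of player 1 is $\{s_0,z_{11},z_{10}\}$. It makes this set $C_1$ and deletes $(s_0,s_1)$ from $F$. The core of player 2 is then $\{s_0,z_{11}\}$, which becomes $C_2$. No further update occurs, and the output is $s_0z_{11}^\omega$.

## 4. The Complexity of the SE Search Problem

We now derive the bounds in Table 1.

### 4.1 Upper Bounds

**Theorem 2.** The SE search problem for parity objectives is solvable in polynomial time with an oracle for its two-player case. If the input has colors in $D$, then each query has colors in $D$ and at most $|S|$ states.

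*Proof.* By Theorem 1, it suffices to solve the duels. By Proposition 2, a state belongs to $X_i(U,k)$ if and only if the oracle's answer for the duel at that state has payoff profile $(1,0)$.

To find $\tau_k$, process the states of $i$ in the duel one at a time. At each of them, keep a single outgoing transition, chosen so that $i$ can still force $\neg\alpha_k\cup\beta_i$ from every state. Such a transition exists by Proposition 1(b), and the oracle can test each candidate. ∎

**Theorem 3.** For $n$-player games with parity objectives, the SE search problem is in $\mathrm{FP}^{\mathrm{NP}}$; that is, it is solvable in polynomial time with an NP oracle.

*Proof.* The reduction in Theorem 2 uses its oracle only to decide whether $i$ can force the Rabin objective $\neg\alpha_k\cup\beta_i$. This is in NP by Proposition 1(b). ∎

**Theorem 4.** For an $n$-player game with parity objectives whose colors lie in an interval of size $d$, an SE at $s_0$ and its outcome can be computed in time $2^{O(d)}|\mathcal G|^{O(1)}$. Its strategies have memory $O(|S|^2+n2^d)$. In particular, the time is polynomial for Büchi and co-Büchi objectives, and whenever $d=O(\log|\mathcal G|)$.

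*Proof.* We use two known results. The first concerns a classification of the nonempty subsets of an alphabet $\Gamma$ as accepting or rejecting. Its *Zielonka tree* has root $\Gamma$, and the children of a node are its maximal nonempty subsets of the opposite status. Suppose the tree has $\ell$ leaves and at most $h$ nodes on each branch. Then it yields, in polynomial time, a deterministic parity automaton with $\ell$ states and $O(h)$ colors on transitions that accepts a word $w$ exactly when $\mathit{inf}(w)$ is accepting [12], [14].

The second result is that zero-sum parity games with $M$ states and fewer than $\log_2M$ colors are solvable in polynomial time [15]. By padding, games with $M$ states and $c$ colors are solvable in time polynomial in $M$ and $2^c$.

Label each state of a duel by its two colors, so that $\Gamma=D\times D$. For the objective $\alpha_k\cap\neg\beta_i$, a subset of $\Gamma$ is accepting if its least first coordinate is even and its least second coordinate is odd. A subset with these minima equal to $a$ and $b$ is contained in
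$$R(a,b)=\{(a',b')\in\Gamma\mid a'\ge a,\ b'\ge b\},$$
which has the same status. Hence every node of the tree has the form $R(a,b)$.

An accepting node $R(a,b)$ has at most two children, $R(a+1,b)$ and $R(a,b+1)$. A rejecting node has at most one, obtained by rounding $a$ up to an even number and $b$ up to an odd number. The sum $a+b$ increases along each branch. So a branch has at most $2d-1$ nodes, of which at most $d$ are accepting, and the tree has at most $2^d$ leaves.

The product of a duel with the resulting automaton is a parity game of size $2^d|\mathcal G|^{O(1)}$ with $O(d)$ colors. It can therefore be solved within the stated time. The strategies $\tau_k$, and positional winning strategies in the product, are found by deleting transitions as in Theorem 2. The latter give the coalition winning strategies with memory $2^d$ in the duel. The regions $Z_i$ and their positional profiles come from parity games with $d$ colors and are computed in the same way.

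The SE in the proof of Theorem 1 stores a position in the lasso until a deviation occurs. Afterwards it stores the deviator and one automaton state, which is reset whenever the play enters a new region $X_r$. This gives the memory bound. ∎

**Theorem 5.** For $n$-player games with Muller objectives, the SE search problem is solvable in polynomial space.

*Proof.* This is a direct consequence of [4], [5]. By the proof of Theorem 1 in [5], a play with payoff profile $v$ is an SE outcome exactly when it stays inside a set $A_v\subseteq S$ determined by the game and $v$. By the proof of Theorem 4 in [5], membership in $A_v$ is in PSPACE. An SE exists by [4], so some lasso from $s_0$ passes this test. We enumerate all lassos until we find one. ∎

### 4.2 Lower Bounds

In Theorems 6–8, the answer to the hard problem is read from the payoff profile of an arbitrary SE.

**Theorem 6.** The SE search problem is P-hard for two players with Büchi objectives, and for two players with co-Büchi objectives.

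*Proof.* We reduce from the monotone circuit value problem. Start at the output gate, and let player 1 choose an input at OR gates and player 2 at AND gates. Make the constants true and false into sinks with payoff profiles $(1,0)$ and $(0,1)$. Both classes of objectives can express these payoffs. By Proposition 2, an SE has payoff profile $(1,0)$ exactly when the circuit evaluates to true. ∎

The next two bounds share a construction. Its purely existential case is essentially the reduction of Chatterjee et al. [16], which builds on [11]. Quantified formulas were used to prove hardness of Muller games by Hunter and Dawar [17].

Let $\Psi=Q_1x_1\cdots Q_mx_m\,\psi$ be a closed quantified Boolean formula, where $\psi$ is a nonempty conjunction of nonempty clauses. The arena has a root, one state per clause, and one state per literal. At the root, *Refuter* chooses a clause. *Prover* then chooses one of its literals, and the play returns to the root.

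For a play, let $j$ be the least index such that $x_j$ or $\bar x_j$ is visited infinitely often. Call the play *mixed* if both are, and *pure* otherwise. Let $\chi$ consist of the pure plays with $Q_j=\exists$ and the mixed plays with $Q_j=\forall$.

**Lemma 3.** If $\Psi$ is true, Prover can force $\chi$ from the root. Otherwise, Refuter can force $\neg\chi$.

*Proof.* Suppose that $\Psi$ is true. Fix Skolem functions, which give each existential variable in terms of the earlier universal ones. Prover maintains an assignment that obeys these functions and hence satisfies $\psi$. She always chooses a true literal. If its variable is universal, she then flips that variable and recomputes the existential ones.

Eventually no literal of index below $j$ is visited, so the universal variables of index below $j$ stop changing. If $Q_j=\exists$, then $x_j$ also stops changing and the play is pure. If $Q_j=\forall$, then the visits to $x_j$ and $\bar x_j$ alternate and the play is mixed.

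Suppose that $\Psi$ is false. Refuter maintains an assignment that obeys Skolem functions for $\neg\Psi$, and always chooses a false clause. If Prover chooses a literal of an existential variable, Refuter flips that variable and recomputes the universal ones. By the same argument, the play is pure if $Q_j=\forall$ and mixed if $Q_j=\exists$. ∎

We have $\chi=(\gamma_1\cup\gamma_2)\cap\gamma_3$, where the three objectives impose the following conditions at the index $j$ of the play.

| | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ |
|---|---|---|---|
| $Q_j=\exists$ | $x_j\notin\mathit{inf}(\rho)$ | $\bar x_j\notin\mathit{inf}(\rho)$ | true |
| $Q_j=\forall$ | $x_j\in\mathit{inf}(\rho)$ | $x_j\in\mathit{inf}(\rho)$ | $\bar x_j\in\mathit{inf}(\rho)$ |

Each of them is a parity objective with colors in $[1,2m+2]$. Give the root and the clauses color $2m+2$. For a literal $\lambda$ of index $j$, give $(\lambda,\bar\lambda)$ the colors

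- $(2j,2j+1)$ to express $\lambda\in\mathit{inf}(\rho)$,
- $(2j-1,2j)$ to express $\lambda\notin\mathit{inf}(\rho)$, and
- $(2j,2j)$ to express true.

Literals of larger index have colors at least $2j+1$, so they do not change the minimum.

**Theorem 7.** The SE search problem is NP-hard for two players with parity objectives. It has no algorithm running in time $2^{o(d)}|\mathcal G|^{O(1)}$ unless the exponential time hypothesis fails.

*Proof.* Let all quantifiers be existential, so that $\chi=\gamma_1\cup\gamma_2$. Let Refuter be player 1, and put $(\varphi_1,\varphi_2)=(\neg\gamma_1,\gamma_2)$. Then $\varphi_1\cap\neg\varphi_2=\neg\chi$. By Lemma 3 and Proposition 2, an SE at the root has payoff profile $(1,0)$ exactly when $\psi$ is unsatisfiable.

Here $d\le2m+3$. An algorithm with the stated running time would thus decide 3-SAT in time $2^{o(m)}|\psi|^{O(1)}$, contrary to the hypothesis [18]. ∎

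Together, Theorems 3 and 7 show that the SE search problem for parity objectives is polynomial-time Turing equivalent to SAT.

**Theorem 8.** The SE search problem is PSPACE-hard for two players with Streett objectives, and for two players with Rabin objectives. Hence it is also PSPACE-hard for Muller objectives.

*Proof.* Let Prover be player 1. For Streett objectives, take $(\varphi_1,\varphi_2)=(\gamma_3,\ \neg\gamma_1\cap\neg\gamma_2)$. For Rabin objectives, take $(\gamma_1\cup\gamma_2,\ \neg\gamma_3)$. In both cases $\varphi_1\cap\neg\varphi_2=\chi$. By Lemma 3 and Proposition 2, an SE at the root has payoff profile $(1,0)$ exactly when $\Psi$ is true. ∎

Finally, we justify the two obstacles mentioned in Section 1. The equilibria built in [4] are *sum-secure*: they are NE in which no deviation that preserves the deviator's payoff lowers the number of winners. Unless $\mathrm P=\mathrm{NP}$, Theorem 4 extends neither to these equilibria nor to prescribed payoff profiles.

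**Proposition 3.** Let the number of players be part of the input.

(a) Deciding $s_0\in SE_{(1,\ldots,1)}$ is co-NP-hard for parity objectives with colors in $[0,2]$.

(b) Finding the outcome of a sum-secure equilibrium is NP-hard for Büchi objectives.

*Proof.* (a) By Proposition 1, it is co-NP-hard to decide whether player 1 can force a Streett objective from a state $s$ of a two-player arena. Add a state $s_0$ of player 2, with transitions to $s$ and to a new sink. Let players 1 and 2 win every play. For each Streett pair, add a player who owns no state and has that pair as her objective. All players win at the sink.

If player 1 can force the Streett objective from $s$, then her winning strategy and the move to the sink form an SE in which everybody wins. Otherwise, player 2 can move to $s$ and force some pair to fail. She prefers this to every play that all players win, so no such SE exists.

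(b) Take a graph with at least one edge. Player 1 owns all states and wins every play. She runs through the edges of the graph cyclically and selects an endpoint of each. Every vertex is a further player, who wins if she is selected infinitely often. In each play, the winning vertices form a vertex cover, and every minimum vertex cover arises from some play. A sum-secure equilibrium therefore yields a minimum vertex cover. ∎

## 5. Conclusion

For parity objectives, finding an SE among any number of players reduces to the two-player case. The problem is Turing equivalent to SAT, and it is solvable in polynomial time when the number of colors is at most logarithmic. The construction uses prefix independence, so it does not directly cover reachability or safety objectives. We leave those cases open.
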